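# Optimal Distributed Single-Index Regression: A Corrected Theorem with a Direct Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent paper states that distributed kernel ridge regression along leave-one-out index estimates, tuned against a shared basis approximation, attains the rate $N^{-\alpha/(2\alpha+1)}$. We show that this statement is false as printed. It can fail by a power of $N$ with two machines of equal size, a known index and a link function in the kernel space. We then prove the stated rate after three repairs: the link lies in the kernel space, the averaging weights respect the sample sizes, and the refitting penalties have a floor. None of the three can be dropped. We also round two transmitted numbers, for a technical reason. The proof consists of one comparison of norms and one uniform bound on the noise. It uses no existing risk bound for kernel regression and needs neither of the original theorem's explicit bounds on the number of machines. An elementary identity gives the accompanying limit theory for the index.

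**Keywords:** Single-index model, Divide and conquer, Kernel ridge regression, Hold-out selection, Data reuse

**Mathematics Subject Classification (2020):** 62G08, 62R07

## 1 Introduction

Suppose that $N$ independent observations from the model
$$Y=f_0(b^\top X)+\varepsilon,\qquad X\in\mathbb R^p,\quad \|b\|=1,$$
are stored on $m\ge2$ machines. The aim is to estimate $F(x)=f_0(b^\top x)$ at the one-dimensional rate without pooling the data. For a kernel with eigenvalues of order $j^{-2\alpha}$, this rate and the corresponding ridge penalty are
$$r=N^{-\alpha/(2\alpha+1)},\qquad \lambda_N=r^2 .$$

Caponnetto and De Vito (2007) established the optimality of $r$ for kernel ridge regression, and Zhang et al. (2015) showed that averaging local fits can preserve it. Lin et al. (2025) let each machine choose its penalty by validating a shared approximation of the averaged fit. Kernel regression with estimated inputs was studied on a single machine by Eckstein et al. (2022) and Bing et al. (2025).

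The closest work is *Optimal Distributed Nonparametric Regression with a Single Index*, cited below as [S]. It combines leave-one-out direction estimates with the tuning rule of Lin et al. Its main result, Theorem 4.2, asserts that
$$\|\widehat f-F\|_{L^2}=O_p\big(r+N_-^{-1/2}+L^{-1}\big),\tag{1}$$
and that the error is $O_p(r)$ when $L\asymp\log N$. Here $L$ is the number of candidate penalties and $N_-$ is the smallest leave-one-out sample size. We know of no proof other than the one offered in [S].

These assertions cannot be proved as printed. Lin et al. average the functions that were validated, whereas [S] averages new local fits. The validated functions have passed through an additional smoothing step, so validation can favor a penalty that is much too small for the refit. Moreover, [S] gives equal weight to machines of unequal size and does not require $f_0$ to lie in the kernel space. Each of these features yields a counterexample.

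Our main contribution is a direct proof of both assertions for the repaired procedure. It rests on two observations.

1. All the empirical and population norms in the problem agree with one quadrature norm, up to $O(r)$ on the unit ball of the kernel space. Consequently, every machine has the same bias curve up to $O(r)$, in training, validation and refitting.
2. The data-dependent choices involve only $O(m)$ real parameters. A union bound over all of them adds $m\log N/N\lesssim r^2$ to the squared error. The dependence between machines therefore needs no further analysis.

Comparing regularized covariance operators by concentration is a standard technique (Rudi et al., 2015). The second observation applies the description-length principle for data reuse, as formulated by Dwork et al. (2015, Section 2.3).

Section 2 states the two inequalities that we import. Section 3 defines the estimators, Section 4 states the theorems, and Section 5 gives the counterexamples. Section 6 concludes. All proofs are in the Appendix.

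## 2 Preliminaries and Review of Concentration Inequalities

Let $\mathcal H$ be the reproducing kernel Hilbert space of a positive semidefinite kernel $K$ on $\mathbb R$, and put $K_z=K(z,\cdot)$. For a positive operator $A$ on $\mathcal H$, write $|f|_A=\langle f,Af\rangle_{\mathcal H}^{1/2}$. Operator and Hilbert–Schmidt norms are denoted by $\|\cdot\|$ and $\|\cdot\|_{\rm HS}$. The space $L^2$ refers to the law of $X$. The dimension $p$ is fixed, and constants in $\lesssim$ do not depend on $N$, the machine or the penalty.

### 2.1 Sums of Random Operators

Let $\zeta_i$ be independent, centered, self-adjoint Hilbert–Schmidt operators on a separable Hilbert space, with $\|\zeta_i\|\le U$. Put $V=\sum_i\mathbb E\zeta_i^2$. If $\sigma^2\ge\|V\|$ and $x>0$ satisfies $x^2\ge\sigma^2+Ux/3$, then
$$\Pr\Big(\Big\|\sum_i\zeta_i\Big\|>x\Big)\le 14\,\frac{\operatorname{tr}V}{\sigma^2}\exp\Big(-\frac{x^2/2}{\sigma^2+Ux/3}\Big).\tag{2}$$
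This is the Bernstein inequality of Minsker (2017); see Theorem 3.1, display (3.9) and Section 3.2 of the arXiv version.

### 2.2 Linear Images of Bounded Noise

Let $\varepsilon\in\mathbb R^s$ have independent centered coordinates bounded by $B$ in absolute value. Let $W$ be a fixed linear map from $\mathbb R^s$ to a Hilbert space. For $x>0$, Theorem 1 of Hsu et al. (2012) gives
$$\Pr\Big(\|W\varepsilon\|>B\big(\|W\|_{\rm HS}+\sqrt{2x}\,\|W\|\big)\Big)\le e^{-x}.\tag{3}$$

## 3 Distributed Estimation

### 3.1 Estimation of the Index Vector

Machine $k$ holds the observations indexed by a deterministic set $S_k$ of size $n_k$. Put
$$w_k=n_k/N,\qquad n_0=\min_k n_k,\qquad N_{-k}=N-n_k,\qquad N_-=\min_kN_{-k}.$$
Machine $j$ computes a unit vector $\widehat b_j$ from its own data, for instance by a sufficient dimension reduction method. Machine $k$ then receives a leading unit eigenvector $\theta_k$ of
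$$\sum_{j\ne k}\frac{n_j}{N_{-k}}\widehat b_j\widehat b_j^\top .$$
This is the vector $\widehat b_{[-k]}$ of [S], and it is independent of the data in $S_k$. As in the proofs of [S], estimated directions are oriented to have nonnegative inner product with $b$.

### 3.2 Estimation of the Link Function

Put $Z_i=\theta_k^\top X_i$ for $i\in S_k$. Split $S_k$ in advance into training and validation sets $S_k^{\rm tr}$ and $S_k^{\rm val}$, each of size comparable to $n_k$. For $I\in\{S_k,S_k^{\rm tr},S_k^{\rm val}\}$, define
$$A_I=\frac1{|I|}\sum_{i\in I}K_{Z_i}\otimes K_{Z_i},\qquad G_{I,\lambda}\,y=(A_I+\lambda)^{-1}\frac1{|I|}\sum_{i\in I}y_iK_{Z_i}.$$
Thus $G_{I,\lambda}Y$ is the kernel ridge fit on $I$ with penalty $\lambda$.

The basis centers $\xi_1,\dots,\xi_n$ are fixed points of $[0,1]$, mapped affinely onto the observed range of the projected training covariates. We round the two endpoints of this range outward to multiples of $N^{-2}$. Let $P$ be the orthogonal projection onto the span of the $K_{\xi_l}$, and put
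$$Q=\frac1n\sum_{l=1}^nK_{\xi_l}\otimes K_{\xi_l}.$$
With $A=A_{S_k^{\rm tr}}$ and an auxiliary penalty $\mu>0$, machine $k$ approximates a function $f$ by
$$B_kf=\arg\min_{g\in P\mathcal H}\big\{|g-f|_A^2+\mu\|g\|_{\mathcal H}^2\big\}=(PAP+\mu)^{-1}PAf.\tag{4}$$

Let $\pi_M$ denote truncation to $[-M,M]$. The shared approximation and the selected penalties are
$$g_\lambda=\sum_kw_kB_kG_{S_k^{\rm tr},\lambda}Y,\qquad \widehat\lambda_k\in\arg\min_{\lambda\in\Lambda}\sum_{i\in S_k^{\rm val}}\big(\pi_Mg_\lambda(Z_i)-Y_i\big)^2 .$$
For deterministic weights $v_k\ge0$ summing to one, and refitting penalties $\lambda_k$, the output is
$$\widehat f(x)=\sum_kv_k\,(G_{S_k,\lambda_k}Y)(\theta_k^\top x).\tag{5}$$
Apart from the rounding, the estimator of [S] is the case $v_k=1/m$ and $\lambda_k=\widehat\lambda_k$.

## 4 Theoretical Properties

### 4.1 Regularity Conditions

The observations are i.i.d. and $n_0\to\infty$. Let
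$$T_k=\int K_{\theta_k^\top x}\otimes K_{\theta_k^\top x}\,dP_X(x).$$
Its nonzero eigenvalues are those of the integral operator of $K$ under the law of machine $k$'s projected covariate.

**Assumption 4.1 (Design and noise).** We have $\mathbb E\exp(c\|X\|^2)<\infty$ for some $c>0$, and $|Y|\le M$ almost surely. The error is independent of $X$, with mean zero and positive variance.

**Assumption 4.2 (Kernel).** We have $K(z,z)\le\kappa$, and $K$ is $L_K$-Lipschitz in each argument. For some $\alpha>1/2$, with probability tending to one, the $j$th eigenvalue of $T_k$ is at most $Cj^{-2\alpha}$ for all $j$ and $k$.

**Assumption 4.3 (Link).** The function $f_0$ is Lipschitz on $\mathbb R$ and belongs to $\mathcal H$.

**Assumption 4.4 (Local directions).** For every $j$, $\mathbb E\|\widehat b_j-b\|^2\le C/n_j$.

**Assumption 4.5 (Quadrature).** With probability tending to one, $\max_k\|T_k-Q\|\le\mu$.

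**Assumption 4.6 (Penalties).** For some $c>0$,
$$c\max_k\frac{\log^4n_k}{n_k}\le\mu\le\lambda_N .$$
The set $\Lambda$ is a geometric grid of $L\ge2$ points from $\lambda_NN^{-\Delta}$ to $\lambda_NN^{\Delta}$, where $\Delta>0$ is fixed.

**Remark 4.1 (Relation to the original conditions).** The requirement $f_0\in\mathcal H$ is new, and we make explicit that the noise is nondegenerate. Assumption 4.4 is the local moment bound used in Appendix A.1 of [S]. The Lipschitz property of $f_0$ outside the support of $b^\top X$ is used in display (30) there.

The eigenvalue condition of [S] does not name a measure, and we use the projected laws that appear in its quadrature condition. Written in the coordinate $Z$, that condition gives $\|T_k-Q\|\le\mu/2$. Since
$$\|K_z-K_{z'}\|_{\mathcal H}^2\le2L_K|z-z'|,\tag{6}$$
rounding changes $Q$ by $O(1/N)=o(\mu)$. Assumption 4.5 therefore follows.

### 4.2 Convergence of the Direction Estimator

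**Theorem 4.1.** *Suppose that Assumption 4.4 holds and that $\|\mathbb E\widehat b_j-b\|\le C/n_j$ for every $j$. Then*
$$\|\theta_k-b\|=O_p\big(N_{-k}^{-1/2}+m/N_{-k}\big).$$
*Put $V_j=\sqrt{n_j}(\widehat b_j-b)$, and suppose that one of the following holds.*

*(i) The number $m$ is fixed, and $n_j\asymp N$ and $V_j\xrightarrow{d}\mathcal N(0,\Sigma_j)$ for $j\ne k$.*

*(ii) We have $m\to\infty$, $m=o(\sqrt N)$ and $n_j\asymp N/m$. The variables $\|V_j\|^2$ are uniformly integrable, and $\max_j\|\operatorname{Cov}V_j-\Sigma_j\|\to0$.*

*If $\sum_{j\ne k}Nn_jN_{-k}^{-2}\Sigma_j\to\Gamma$, then $\sqrt N(\theta_k-b)\xrightarrow{d}\mathcal N(0,\Gamma)$.*

**Remark 4.2 (Comparison).** This covers both regimes of Theorem 4.1 in [S], whose proof uses an equivalent bias bound and, in case (ii), fourth moments. The statement in [S] omits the term $m/N_{-k}$, although its display (22) contains it. We obtain the rate without this term when $m=O(\sqrt{N_{-k}})$.

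Averaging projections, and separating the resulting bias and variance, are familiar from distributed principal component analysis (Fan et al., 2019). Our proof reduces this average to the sign-aligned Euclidean average considered by Garber et al. (2017).

### 4.3 Convergence of the Link Function Estimator

**Theorem 4.2.** *Suppose that Assumptions 4.1–4.6 hold. In (5), take*
$$v_k\le Cn_k/N,\qquad\lambda_k=\max(\widehat\lambda_k,\lambda_N).$$
*Then*
$$\|\widehat f-F\|_{L^2}=O_p\big(\min\{1,\ rN^{\Delta/(L-1)}\}\big).\tag{7}$$
*In particular, the error is $O_p(r+L^{-1})$, which implies (1). If $L\gtrsim\log N$, it is $O_p(N^{-\alpha/(2\alpha+1)})$.*

**Remark 4.3 (Scope).** The weights $v_k=n_k/N$ are admissible for every partition, and $v_k=1/m$ is admissible when $n_0\gtrsim N/m$. The number of machines is restricted only through Assumption 4.6, and $L$ has no upper bound. The bias condition of Theorem 4.1 is not needed.

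Instead of imposing a floor, one may delete the grid points below $\lambda_N$; the proof is unchanged. Either repair uses $\alpha$, which already enters the choice of $\mu$ and $\Lambda$ in [S].

**Remark 4.4 (Comparison of proofs).** The argument in [S] introduces fits along the true direction. It then invokes the risk theorem of Zhang et al., an approximation result of Lin et al. and a stability claim for ridge regression. Our proof uses none of these and never compares fits computed along different directions. The step of [S] that fails in Proposition 5.1(a) below is its display (37), which passes from the validated approximation to the local refits.

## 5 Counterexamples

**Proposition 5.1.** *Let $p=\alpha=1$, $\mu=\lambda_N$, $\Delta>0$ and $\delta=\min(\Delta,1/16)/5$. There are a fixed kernel, a fixed distribution with $f_0\in\mathcal H$, and a sequence of sample sizes for which the following statements hold. In (a) and (b), Assumptions 4.1–4.6 are satisfied. In all three cases, the hypotheses of Theorem 4.2 of [S] are satisfied for every $2\le L\le N$.*

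*(a) **No floor.** Let $m=2$, $n_1=n_2$, $v_k=1/2$ and $\lambda_k=\widehat\lambda_k$, with equal training and validation halves. Then, with probability tending to one,*
$$\|\widehat f-F\|_{L^2}^2\gtrsim N^\delta r^2 .$$

*(b) **Equal weights.** Let $\Delta\le1/16$, $m=3$, $n_1\asymp N^{3/4}$, $n_2\asymp n_3\asymp N$ and $v_k=1/3$. The same lower bound holds, with or without the floor.*

*(c) **A link outside $\mathcal H$.** After a suitable Lipschitz function is added to $f_0$, the error of every estimator (5) is bounded away from zero.*

Taking $L\asymp\log N$ contradicts the minimax assertion of [S], and taking $L=N$ contradicts (1). The rounding plays no role in these examples.

The kernel has one eigenvalue equal to $\mu$, whose coordinate carries signal, and many much smaller eigenvalues, whose coordinates carry only noise. The signal drives the selected penalty down. The map (4) hides the noisy coordinates from validation, and refitting restores them. We place one such block at each of a sparse sequence of scales. This is the usual gliding-hump device; Hou and Li (2026) use a block construction of kernels for a different purpose.

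## 6 Conclusions

The repaired procedure attains the one-dimensional rate under every partition allowed by Assumption 4.6. All machines share one bias curve, validation controls that curve, and the cost of reusing the data is absorbed by the variance. Validation does not control the variance of the refits, which is why the floor is needed.

**Limitations and future directions.** We do not know whether the rounding of the two endpoints can be removed for every Lipschitz kernel. We use it because the projection $P$ need not depend continuously on the centers. The moment bounds on the local directions are hypotheses and must be checked for the chosen dimension reduction method. Adaptation to an unknown $\alpha$ is not addressed.

## References

[S] *Optimal Distributed Nonparametric Regression with a Single Index: Sufficient Dimension Reduction and Cross-Fitted Adaptive Kernel Smoothing.* Manuscript.

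X. Bing, X. He and C. Wang. Kernel ridge regression with predicted feature inputs and applications to factor-based nonparametric regression. arXiv:2505.20022, 2025.

A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm. *Foundations of Computational Mathematics*, 7(3):331–368, 2007.

C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth. Generalization in adaptive data analysis and holdout reuse. *Advances in Neural Information Processing Systems*, 2015. arXiv:1506.02629.

S. Eckstein, A. Iske and M. Trabs. Dimensionality reduction and Wasserstein stability for kernel regression. arXiv:2203.09347, 2022.

J. Fan, D. Wang, K. Wang and Z. Zhu. Distributed estimation of principal eigenspaces. *The Annals of Statistics*, 47(6):3009–3031, 2019.

D. Garber, O. Shamir and N. Srebro. Communication-efficient algorithms for distributed stochastic principal component analysis. *International Conference on Machine Learning*, 2017. arXiv:1702.08169.

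Y. Hou and Y. Li. Kernel ridge regression over Hölder classes: function and derivative losses. arXiv:2607.26065, 2026.

D. Hsu, S. M. Kakade and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability*, 17, 2012. arXiv:1110.2842.

S.-B. Lin, X. Liu, D. Wang, H. Zhang and D.-X. Zhou. Adaptive distributed kernel ridge regression: a feasible distributed learning scheme for data silos. *Journal of Machine Learning Research*, 26(108):1–54, 2025.

S. Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. *Statistics & Probability Letters*, 127:111–119, 2017. arXiv:1112.5448.

A. Rudi, R. Camoriano and L. Rosasco. Less is more: Nyström computational regularization. *Advances in Neural Information Processing Systems*, 2015.

Y. Zhang, J. Duchi and M. Wainwright. Divide and conquer kernel ridge regression: a distributed algorithm with minimax optimal rates. *Journal of Machine Learning Research*, 16:3299–3340, 2015.

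## A Technical Proofs

Throughout, $N$ is sufficiently large.

### A.1 Proof of Theorem 4.1

**Lemma A.1.** *Let $b_j$ be unit vectors and let $\omega_j\ge0$ sum to one. Put*
$$\bar b=\sum_j\omega_jb_j,\qquad \mathbf M=\sum_j\omega_jb_jb_j^\top,\qquad s=\sum_j\omega_j\|b_j-b\|^2 .$$
*If $s\le1/16$, the leading unit eigenvector $\theta$ of $\mathbf M$, oriented toward $b$, satisfies*
$$\|\theta-\bar b\|\le4s,\qquad\|\theta-b\|\le2\sqrt s .$$
*For two such systems, $\|\theta-\theta'\|\le2\|\mathbf M-\mathbf M'\|$.*

*Proof.* Write $\mathbf M=\bar b\bar b^\top+\Omega$, where $\Omega\succeq0$ and $\operatorname{tr}\Omega=1-\|\bar b\|^2\le s$. The leading eigenvalue $\gamma$ lies in $[1-s,1]$. First choose the sign of $\theta$ so that $\bar b^\top\theta\ge0$. Then
$$1\ge\bar b^\top\theta\ge(\bar b^\top\theta)^2=\gamma-\theta^\top\Omega\theta\ge1-2s.$$
The eigenvalue equation reads
$$\theta-\bar b=(1-\gamma)\theta+(\bar b^\top\theta-1)\bar b+\Omega\theta ,$$
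so $\|\theta-\bar b\|\le4s$. Hence $\|\theta-b\|\le4s+\sqrt s\le2\sqrt s\le1/2$, and this sign is the prescribed one.

The nonleading eigenvalues of $\mathbf M'$ are at most $1/16$. Therefore
$$\tfrac78\sin\angle(\theta,\theta')\le\|(\mathbf M'-\gamma)\theta\|\le\|\mathbf M'-\mathbf M\|.$$
The angle is acute because $\|\theta-\theta'\|\le1$. Thus $\|\theta-\theta'\|\le\sqrt2\sin\angle(\theta,\theta')$, which gives the last claim. $\square$

*Proof of Theorem 4.1.* Take $\omega_j=n_j/N_{-k}$ for $j\ne k$, and let $s_k$ be the corresponding value of $s$. Since $\mathbb Es_k\lesssim m/N_{-k}\le2/n_0\to0$, the lemma gives
$$\theta_k-b=\sum_{j\ne k}\omega_j(\widehat b_j-b)+O_p(m/N_{-k}).$$
The terms of the sum are independent. Its mean is $O(m/N_{-k})$ and its total variance is $O(1/N_{-k})$, which proves the rate.

In both regimes,
$$\sqrt N(\theta_k-b)=\sum_{j\ne k}a_jV_j+o_p(1),\qquad a_j=\sqrt{Nn_j}/N_{-k}.$$
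In (i), the $a_j$ are bounded and the finitely many independent $V_j$ have Gaussian limits. In (ii), the mean of the sum tends to zero, $\sum a_j^2=O(1)$ and $\max a_j\to0$. Uniform integrability then gives Lindeberg's condition. $\square$

### A.2 Proof of Theorem 4.2

Assumption 4.6 implies $n_0\ge\sqrt N$. Together with $m\le N/n_0$, this gives
$$n_0r^2\ge n_0\mu\gtrsim\log^4N,\qquad m\log N\lesssim Nr^2.\tag{8}$$

**Lemma A.2 (Comparison of norms).** *With probability tending to one, every operator $A$ among the $T_k$ and the $A_I$ satisfies*
$$\big||f|_A-|f|_Q\big|\le5\sqrt\mu\,\|f\|_{\mathcal H}\qquad\text{for all }f\in\mathcal H.\tag{9}$$

*Proof.* Fix one of the three sets $I$ of machine $k$, condition on $\theta_k$, and write $T=T_k$. The $Z_i$, $i\in I$, are then i.i.d. For $t\ge\mu$, apply (2) to
$$\zeta_i=(T+t)^{-1/2}(K_{Z_i}\otimes K_{Z_i}-T)(T+t)^{-1/2}.$$
Here $\|\zeta_i\|\le\kappa/t$ and $\mathbb E\zeta_i^2\preceq(\kappa/t)T(T+t)^{-1}$. Taking $\sigma^2=|I|\kappa/t$ and $x=|I|\sqrt{\mu/t}$ yields
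$$\big||f|_{A_I}^2-|f|_T^2\big|\le\sqrt{\mu/t}\,\big(|f|_T^2+t\|f\|_{\mathcal H}^2\big)\qquad\text{for all }f,$$
except with probability at most $14(\kappa/t)e^{-3|I|\mu/(8\kappa)}$. By (8), these probabilities have sum $o(1)$ over all $I$ and all $t\in\{\mu,4\mu,16\mu,\dots\}$.

Given $\|f\|_{\mathcal H}=1$, choose such a $t$ between $\max(\mu,|f|_T^2)$ and four times that number. The right side is then at most $4\sqrt\mu\max(\sqrt\mu,|f|_T)$. Hence $\big||f|_{A_I}-|f|_T\big|\le4\sqrt\mu$. Finally, Assumption 4.5 gives $\big||f|_T-|f|_Q\big|\le\sqrt\mu$. $\square$

**Lemma A.3 (Uniform noise bound).** *Let $\varepsilon$ have at most $N$ independent centered coordinates, bounded by $2M$. Fix $a>0$, and let $\Theta\subset[-N^a,N^a]^q$ with $1\le q\le N$. Suppose that deterministic linear maps $W_\tau$, $\tau\in\Theta$, into a Hilbert space satisfy*
$$\|W_\tau-W_{\tau'}\|_{\rm HS}\le N^a\|\tau-\tau'\|_\infty^{1/2}.$$
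*Then, with probability at least $1-N^{-2}$, simultaneously for all $\tau\in\Theta$,*
$$\|W_\tau\varepsilon\|\lesssim\|W_\tau\|_{\rm HS}+\sqrt{q\log N}\,\|W_\tau\|+N^{-1}.$$

*Proof.* Divide the cube into cells of side $N^{-2a-4}$, and choose one point of $\Theta$ in each cell that meets it. There are at most $N^{Cq}$ such points. Apply (3) to each with $x=(Cq+2)\log N$. Every $W_\tau$ is within $N^{-2}$ of a chosen map in Hilbert–Schmidt norm. Passing to that map changes both sides by $O(N^{-1})$. $\square$

*Proof of Theorem 4.2.* Define
$$\|f\|_*=|f|_{Q+\lambda_N},\qquad u_\lambda=\lambda(Q+\lambda)^{-1}f_0,\qquad\beta(\lambda)=|u_\lambda|_Q .$$
The function $\beta$ is the common bias curve. By the spectral theorem,
$$\|u_\lambda\|_{\mathcal H}\le\|f_0\|_{\mathcal H},\qquad|u_\lambda|_{Q+\lambda}\le\sqrt\lambda\,\|f_0\|_{\mathcal H},\qquad\beta(\lambda)\lesssim\min(1,\sqrt\lambda).\tag{10}$$
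We also write $F$ for the vector $(F(X_i))_i$, so that $Y=F+\varepsilon$.

**Step 1: A good event.** We have $\max_ks_k\le N_-^{-1}\sum_jn_j\|\widehat b_j-b\|^2$, and the right side has mean $O(1/n_0)$. Lemma A.1, Assumption 4.1 and (8) show that, with probability tending to one,
$$\max_ks_k\le\tfrac1{16},\qquad\max_k\|\theta_k-b\|\le\frac r{\log N},\qquad\max_i\|X_i\|\le\log N.\tag{11}$$

Under (9), for each $\lambda\ge\lambda_N$, the operators $A_I+\lambda$, $T_k+\lambda$ and $Q+\lambda$ bound one another up to absolute constants. In particular,
$$d_I:=\operatorname{tr}\big(A_I(A_I+\lambda_N)^{-1}\big)\lesssim\operatorname{tr}\big(A_I(T_k+\lambda_N)^{-1}\big).$$
Given a $\theta_k$ for which the eigenvalue bound holds, the last trace has expectation at most
$$\sum_j\min(1,Cj^{-2\alpha}/\lambda_N)\lesssim\lambda_N^{-1/(2\alpha)}=Nr^2.$$
Fix $\eta>0$. By Markov's inequality, with probability at least $1-\eta-o(1)$ we have (9), (11) and
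$$\sum_kw_k\big(d_{S_k}+d_{S_k^{\rm tr}}\big)\lesssim Nr^2.\tag{12}$$
The estimates below hold on the intersection of this event with the events supplied by Lemma A.3. Their constants may depend on $\eta$.

**Step 2: The noiseless fits.** Let $\lambda\ge\lambda_N$, $A=A_I$ and $G=G_{I,\lambda}$. Since $GG^*=|I|^{-1}A(A+\lambda)^{-2}$, the map $G$ into $(\mathcal H,\|\cdot\|_*)$ satisfies
$$\|G\|^2\lesssim1/|I|,\qquad\|G\|_{\rm HS}^2\lesssim d_I/|I|.\tag{13}$$
By (11), $|F_i-f_0(Z_i)|\lesssim r$. Hence $GF$ is within $O(r)$, in $\|\cdot\|_*$, of
$$(A+\lambda)^{-1}Af_0=f_0-u_\lambda-h,\qquad h=(A+\lambda)^{-1}(Q-A)u_\lambda .$$
Factoring a difference of squares in (9) gives
$$|\langle f,(Q-A)f\rangle|\lesssim r\lambda^{-1/2}|f|_{Q+\lambda}^2.$$
Since $Q-A$ is self-adjoint, the corresponding bilinear bound also holds. By (10),
$$|h|_{Q+\lambda}^2\lesssim|h|_{A+\lambda}^2=\langle h,(Q-A)u_\lambda\rangle\lesssim r\,|h|_{Q+\lambda}.$$
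We conclude that
$$\|G_{I,\lambda}F-(f_0-u_\lambda)\|_*\lesssim r.\tag{14}$$

Next take $A=A_{S_k^{\rm tr}}$ and use $Pf$ as a competitor in (4). Since $|Pf-f|_Q=0$, (9) gives
$$|B_kf-f|_A^2+\mu\|B_kf\|_{\mathcal H}^2\le26\mu\|f\|_{\mathcal H}^2 .$$
It follows that
$$\|B_kf-f\|_*\lesssim r\|f\|_{\mathcal H}\le\|f\|_* .$$
By (10) and (14), $\|GF\|_{\mathcal H}\lesssim1$. Thus (13) and (14) remain true with $B_kG$ in place of $G$.

**Step 3: The noise.** Consider the two maps
$$\varepsilon\mapsto(Q+\lambda_N)^{1/2}\sum_kw_kB_kG_{S_k^{\rm tr},\lambda_k}\varepsilon\in\mathcal H,\qquad \varepsilon\mapsto\sum_kv_k(G_{S_k,\lambda_k}\varepsilon)(\theta_k^\top\cdot)\in L^2.\tag{15}$$
Condition on covariates with $\max_i\|X_i\|\le\log N$. Regard the unit directions, the penalties in $[\lambda_N,N^\Delta]$ and the two rounded endpoints in $[-N,N]$ as a free parameter $\tau$. Its dimension is $q=m(p+1)+2$.

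Both families meet the hypothesis of Lemma A.3. Indeed, by (6), the vectors $K_{Z_i}$, the operators $A_I$ and the maps $f\mapsto f(\theta_k^\top\cdot)$ from $\mathcal H$ to $L^2$ are bounded and Hölder of order $1/2$ in the directions, with constants $O(\sqrt{\log N})$. All inverses have norm at most $1/\mu\le N$, so the resolvent identity gives Hölder constants polynomial in $N$. The operators $P$ and $Q$ depend only on the endpoints. Parameters with different endpoints are at least $N^{-2}$ apart, so polynomial boundedness suffices for such pairs. Finally, $\|W\|_{\rm HS}\le\sqrt N\|W\|$ for any map $W$ on $\mathbb R^N$.

Now evaluate the uniform bound at the realized directions and endpoints. The summands in (15) act on disjoint blocks of coordinates, and $\|f(\theta_k^\top\cdot)\|_{L^2}=|f|_{T_k}\lesssim\|f\|_*$. By (12), (13) and $v_k\lesssim w_k$, either map $W$ satisfies
$$\|W\|^2\lesssim\sum_k\frac{w_k^2}{n_k}=\frac1N,\qquad\|W\|_{\rm HS}^2\lesssim\frac1N\sum_kw_k\big(d_{S_k}+d_{S_k^{\rm tr}}\big)\lesssim r^2 .$$
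By (8), both expressions in (15) have norm $O(r)$, simultaneously for all penalties in $[\lambda_N,N^\Delta]$.

Combining this with Step 2 gives, for all such penalties,
$$\|g_\lambda-(f_0-u_\lambda)\|_*\lesssim r\tag{16}$$
and
$$\|\widehat f-F\|_{L^2}\lesssim r+\sum_kv_k\beta(\lambda_k).\tag{17}$$
For (17), we also used $|u_\lambda|_{T_k}\le\beta(\lambda)+O(r)$ and $\|f_0(\theta_k^\top\cdot)-F\|_{L^2}\lesssim\|\theta_k-b\|\le r$.

**Step 4: Validation.** Fix $k$, put $V=S_k^{\rm val}$, and let $\|\cdot\|_V$ be the root mean square over $V$. For $\lambda\in[\lambda_N,N^\Delta]$, (9)–(11) and (16) give
$$\|g_\lambda(Z)-F\|_V=\beta(\lambda)+O(r),\qquad\|g_\lambda\|_\infty\le\sqrt\kappa\,\|g_\lambda\|_{\mathcal H}\lesssim1.\tag{18}$$
The error $\varepsilon$ is independent of $X$ and takes both signs, so $|F|\le M-c$ almost surely for some $c>0$. Wherever truncation is active, the truncated error is at least $c$ and the untruncated error is $O(1)$. Therefore
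$$e(\lambda):=\|\pi_Mg_\lambda(Z)-F\|_V\asymp\|g_\lambda(Z)-F\|_V.\tag{19}$$

Let $\bar\lambda$ be the smallest grid point that is at least $\lambda_N$. The definition of $\widehat\lambda_k$ gives
$$e(\widehat\lambda_k)^2\le e(\bar\lambda)^2+\frac2{|V|}\sum_{i\in V}\varepsilon_i\big(\pi_Mg_{\widehat\lambda_k}-\pi_Mg_{\bar\lambda}\big)(Z_i).\tag{20}$$

Condition on all covariates and on all errors outside $V$. This fixes $\theta_k$, every training response and every $\widehat b_j$ with $j\ne k$. The function $g_\lambda$ now depends on the remaining errors only through $\widehat b_k$ and the two endpoints.

Treat these quantities and $\lambda\in[\lambda_N,N^\Delta]$ as a free parameter of dimension $p+3$, restricted to values for which every $s_j\le1/16$. By Lemma A.1, all directions are Lipschitz in $\widehat b_k$ on this set. The continuity check of Step 3 therefore shows that Lemma A.3 applies to the functionals
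$$\varepsilon\mapsto|V|^{-1}\sum_{i\in V}\varepsilon_i(\pi_Mg_\lambda-\pi_Mg_{\bar\lambda})(Z_i).$$
At the realized parameter, both norms of this functional are at most $|V|^{-1/2}\{e(\lambda)+e(\bar\lambda)\}$. Also, $\log N/|V|\lesssim r^2$ by (8).

Outside an event of probability at most $m/N^2$, (20) thus yields
$$e(\widehat\lambda_k)^2\le e(\bar\lambda)^2+Cr\{e(\widehat\lambda_k)+e(\bar\lambda)\}+Cr^2$$
for every $k$ with $\widehat\lambda_k\ge\lambda_N$. Hence $e(\widehat\lambda_k)\lesssim e(\bar\lambda)+r$. By (18) and (19),
$$\beta(\lambda_k)\lesssim\beta(\bar\lambda)+r.\tag{21}$$
If instead $\widehat\lambda_k<\lambda_N$, then $\lambda_k=\lambda_N$ and (21) follows from (10).

**Step 5: The rate.** By (10), (17) and (21), the error is $O_p(\min\{1,\bar\lambda^{1/2}\})$. Since $\bar\lambda\le\lambda_NN^{2\Delta/(L-1)}$, this proves (7).

If $L\gtrsim\log N$, the bound in (7) is $O(r)$. Suppose that $L<\log N$. If $N^{\Delta/(L-1)}\le r^{-1/2}$, the bound is at most $\sqrt r\lesssim1/L$. Otherwise $L<1+\Delta(4\alpha+2)/\alpha$, and the bound is at most $1\lesssim1/L$. $\square$

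### A.3 Proof of Proposition 5.1

**Step 1: The model.** Let $X$ have density one on $[1/4,3/4]$ and mass $1/4$ at each of $0$ and $1$. Let $\varepsilon$ be a uniform random sign, and take $M=2$. Since $p=1$, all directions equal $1$.

Choose a large power of two $N_1$, and put
$$N_{\ell+1}=2^{N_\ell},\qquad D_\ell=\lceil N_\ell^{1/3+\delta}\rceil,\qquad\nu_\ell=N_\ell^{-2/3-4\delta}.$$
A *tent* is a nonnegative symmetric triangular function on an interval, extended by zero. Generation $\ell\ge1$ consists of:

- one tent $\psi_\ell$ of width $2^{-\ell-3}$, with $\int\psi_\ell^2=N_\ell^{-2/3}$;
- $D_\ell$ small tents, each of width $2^{-\ell-3}/D_\ell$ and squared $L^2$ norm $\nu_\ell$.

The widths sum to $1/4$, so we may place all the tents on disjoint open subintervals of $[1/4,1/2]$. List them as $\varphi_j$, with widths $a_j$, squared norms $t_j$ and heights $h_j=(3t_j/a_j)^{1/2}$. For $N_1$ large, $t_j\le a_j^2$ for every $j$, and each $\psi_\ell$ has slope at most one. Define
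$$K(z,z')=\sum_j\varphi_j(z)\varphi_j(z'),\qquad f_0=\sum_\ell\psi_\ell/\ell .$$

The $\varphi_j$ form an orthonormal basis of $\mathcal H$. Thus $f_0\in\mathcal H$, and $f_0$ is Lipschitz with $|f_0|\le1/2$. The kernel is bounded by one and has Lipschitz constant at most $\sup_j2h_j^2/a_j\le6$. All covariance operators are diagonal in this basis. The population eigenvalues are the $t_j$, and $\sum_j\sqrt{t_j}\le1$ shows that the $j$th largest is at most $j^{-2}$.

Take $N=N_\ell$, and write $D=D_\ell$ and $\nu=\nu_\ell$. Use the first $N$ one-dimensional Sobol points, which form the set $\{0,1/N,\dots,1-1/N\}$. With probability tending to one the observed range is $[0,1]$, so rescaling and rounding have no effect. The quadrature error for $\varphi_j^2$ is at most its total variation divided by $N$. Hence $\|T_k-Q\|\le2/N\le\mu/2$. The remaining conditions, including the bounds on $m$ in [S], hold because $m\le3$, $L\le N$ and $n_0\gtrsim N^{3/4}$.

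Let $\widehat t_{I,j}$ be the average of $\varphi_j(X_i)^2$ over $I$. Its relative variance is at most $3/(|I|a_j)$. Over generations up to $\ell$, we have $\sum_j1/a_j=N^{2/3+2\delta+o(1)}=o(n_0)$. By Chebyshev's inequality, with probability tending to one,
$$t_j/2\le\widehat t_{I,j}\le2t_j\tag{22}$$
for all these tents and all full, training and validation sets. From now on we condition on covariates satisfying (22), with observed range $[0,1]$.

**Step 2: A lower bound for all penalties.** For a small tent of generation $\ell$, the coefficient of $\widehat f$ is
$$\frac1m\sum_k\frac{U_{kj}}{\widehat t_{S_k,j}+\lambda_k},\qquad U_{kj}=\frac1{n_k}\sum_{i\in S_k}\varepsilon_i\varphi_j(X_i).$$
The $U_{kj}$ are independent and symmetric, with variance comparable to $\nu/n_k$. They satisfy $\mathbb EU_{kj}^4\le3(\mathbb EU_{kj}^2)^2$. By the Paley–Zygmund inequality, for some $c>0$ the event
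$$U_{1j}\ge c\sqrt{\nu/n_1},\qquad U_{kj}\ge0\quad(k>1)$$
has probability bounded away from zero. With probability tending to one, it occurs for a fixed positive fraction of the $D$ tents. In that case, simultaneously for all positive penalties,
$$\|\widehat f-F\|_{L^2}^2\gtrsim\frac D{n_1}\Big(\frac\nu{\nu+\lambda_1}\Big)^2.\tag{23}$$

In (b), $\lambda_1\le\lambda_NN^\Delta$. The right side of (23) is then at least of order $\lambda_NN^{\delta+1/4-8\delta-2\Delta}\ge\lambda_NN^\delta$, which proves (b). For (c), add to $f_0$ a tent of height $1/8$ on $[1/2,3/4]$, where every function in $\mathcal H$ vanishes. For (a), it remains to show that $\widehat\lambda_1<\nu$ with probability tending to one.

**Step 3: The validated functions in (a).** Write $\widehat t_{kj}=\widehat t_{S_k^{\rm tr},j}$. Every tent of generation at most $\ell$ is wider than $1/N$ and so belongs to the basis space. Its coefficient in $g_\lambda$ is
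$$c_j(\lambda)=\frac12\sum_{k=1}^2\frac{\widehat t_{kj}}{\widehat t_{kj}+\mu}\cdot\frac{\widehat t_{kj}}{\widehat t_{kj}+\lambda}\,y_{kj}.\tag{24}$$
Here $y_{kj}$ is the training least-squares coefficient. Its mean is the coefficient of $f_0$, and its variance is of order $1/(Nt_j)$.

Tents of later generations have height at most $1/N$ and coefficient at most $2h_j/\mu$ in absolute value. On their supports, both $g_\lambda$ and $f_0$ are $O(1/N)$. Over the other tents,
$$\sum_jh_j^2\operatorname{Var}(y_{kj})\lesssim\sum_j\frac1{Na_j}\to0 .$$
Thus $\sup_\lambda\|g_\lambda\|_\infty\le1/2+o_p(1)$, and truncation is inactive with probability tending to one.

Let $V=S_1^{\rm val}$ and $\lambda_0=\min\Lambda=o(\nu)$. Decompose
$$R(\lambda)=\|g_\lambda-f_0\|_V^2=R_\psi(\lambda)+R_{\rm rest}(\lambda),$$
where $R_\psi$ is the contribution from the support of $\psi_\ell$.

We first bound $\mathbb ER_{\rm rest}(\lambda_0)$ using (22) and (24). Earlier generations contain $N^{o(1)}$ tents, each with $t_j\ge N^{-o(1)}$, and each contributes $O(\mu^2/t_j+1/N)$. The small tents of generation $\ell$ contribute $O(D\nu^2/(N\mu^2))=O(\nu N^{-3\delta})$ in total. Later generations contribute $O(N^{-2})$. Since $\ell=N^{o(1)}$, we obtain $R_{\rm rest}(\lambda_0)=o_p(\nu/\ell^2)$.

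For the tent $\psi_\ell$, we have $t_j=\mu$ and $y_{kj}=(1+o_p(1))/\ell$. By (24), with probability tending to one, its coefficient decreases in $\lambda$ and lies in $[0,3/(4\ell)]$. On $[0,\mu]$, its derivative is at most $-c/(\ell\mu)$. Hence $R_\psi(\lambda)-R_\psi(\lambda_0)\gtrsim\nu/\ell^2$ for all $\lambda\ge\nu$. Since $R_{\rm rest}\ge0$, it follows that, with probability tending to one,
$$R(\lambda_0)\lesssim\mu,\qquad R(\lambda)-R(\lambda_0)\gtrsim\nu/\ell^2\quad\text{for all }\lambda\ge\nu.\tag{25}$$

**Step 4: The selected penalty.** In this example the validation errors are independent of all the $g_\lambda$. Compare the validation criteria at $\widehat\lambda_1$ and $\lambda_0$, and apply (3) to the at most $N$ grid points. With probability tending to one,
$$R(\widehat\lambda_1)-R(\lambda_0)\le C\sqrt{\frac{\log N}N}\Big(\sqrt{R(\widehat\lambda_1)}+\sqrt{R(\lambda_0)}\Big).$$
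This implies $R(\widehat\lambda_1)\lesssim\mu$. The right side is therefore $O(N^{-5/6}\sqrt{\log N})$, which is $o(\nu/\ell^2)$ because $4\delta<1/6$. By (25), $\widehat\lambda_1<\nu$. Finally, (23) gives
$$\|\widehat f-F\|_{L^2}^2\gtrsim D/N\ge N^\delta r^2 .\qquad\square$$
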